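# Semiparametric minimax rates from arbitrary pairs of mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lower bounds for semiparametric functionals rest on a theorem of Robins, Tchetgen Tchetgen, Li and van der Vaart on the affinity between two mixtures of product measures. That theorem requires bounded densities that are perturbed independently on disjoint cells, each containing a bounded expected number of observations. We prove an inequality of the same form for an arbitrary prior and arbitrary perturbations. Its leading constant is the best possible at every sample size. If the ratio of corresponding densities in the two mixtures is bounded, we also bound the chisquare divergence. A version for product priors involves only Hellinger distances and shows that the original theorem holds, with an absolute constant, without its conditions on the densities and the cell sizes. The proofs use an inequality for the growth of the Fisher information of a mixture with the sample size. As applications we determine the minimax rate for a mean response over approximation classes of nonlocalized bases, and for an expected conditional covariance in infinite-dimensional probit regression.

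**AMS subject classifications:** Primary 62G05, 62C20; secondary 62B10.

**Keywords and phrases:** Hellinger affinity, chisquare divergence, mixtures, Fisher information, nonlinear functional, missing data.

## 1. Introduction

Suppose that $X_1,\ldots,X_n$ are independent with a common density relative to a $\sigma$-finite measure $\mu$ on $(\mathcal X,\mathcal A)$, and that a real functional of this density is to be estimated. To bound the minimax risk from below one looks for two families of densities $p_\lambda$ and $q_\lambda$ on which the functional takes separated values, and for a prior $\Pi$ such that the mixtures

$$\bar P_n=\int P_\lambda^n\,d\Pi(\lambda),\qquad \bar Q_n=\int Q_\lambda^n\,d\Pi(\lambda)$$

are hard to distinguish. It suffices that their affinity $\rho(\bar P_n,\bar Q_n)=\int\sqrt{d\bar P_n\,d\bar Q_n}$ stays away from zero. Lower bounds on adaptation use the chisquare divergence instead. Both reductions are recalled in the appendix.

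If $P_\lambda$ is free of $\lambda$, then the chisquare divergence is an explicit double integral over the prior; see [9], and [4] for the affinity. Models with two functional parameters of unequal smoothness call for two true mixtures. The denominator of the likelihood ratio is then hard to handle.

Robins, Tchetgen Tchetgen, Li and van der Vaart [16] solved this problem by localization. They take a product prior on $\lambda=(\lambda_1,\ldots,\lambda_k)$ and a partition $\mathcal X=\cup_j\mathcal X_j$ such that $P_\lambda(\mathcal X_j)=Q_\lambda(\mathcal X_j)=\omega_j$, with both measures depending on $\mathcal X_j$ only through $\lambda_j$. Let $p=\int p_\lambda\,d\Pi$ and $q=\int q_\lambda\,d\Pi$. Let $a_0,b_0,d_0$ be the values of

$$\max_j\sup_\lambda\frac1{\omega_j}\int_{\mathcal X_j}\frac{f^2}{p_\lambda}\,d\mu$$

for $f=p_\lambda-p$, $f=q_\lambda-p_\lambda$ and $f=q-p$. Their Theorem 2.1 states that

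$$\rho(\bar P_n,\bar Q_n)\ge 1-Cn^2(\max_j\omega_j)\,b_0(a_0+b_0)-Cnd_0, \tag{1.1}$$

provided that $n\omega_j(1\vee a_0\vee b_0)\le A$ and $\underline B\le p_\lambda\le\overline B$. The constant $C$ depends on $A,\underline B,\overline B$.

This inequality has been applied to structure-agnostic estimation [2] and, with a weaker condition on the densities, to heterogeneous treatment effects [10]. Liu, Mukherjee, Robins and Tchetgen Tchetgen [12] strengthened it to a bound on the chisquare divergence, in the same setting and under essentially the same conditions. Aronow and Lopatto [1] allow neighbouring perturbations to overlap in a variance estimation problem, by factorizing the likelihood over clusters of design points. All these arguments split the likelihood into small local factors.

In this paper we show that no factorization is needed. Two mixtures are close as soon as the difference $q_\lambda-p_\lambda$ is hard to predict from the data. In the resulting bound the number $(\max_j\omega_j)b_0$ becomes a sub-Gaussian constant of this difference, and $a_0+b_0$ becomes the information on $\lambda$ in one observation. The prior need not be a product, and the densities may depend on $\lambda$ nonlinearly and nonlocally.

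Section 2 contains the general bounds. Sections 3 and 4 apply them to the two functionals of [16], in models where local perturbations need not be available. The general bounds are proved in Section 5.

### 1.1. Notation

We write $Ph=\int h\,dP$ and $H^2(p,q)=\int(\sqrt p-\sqrt q)^2d\mu$. Furthermore $\mathrm{KL}(Q,P)=\int q\log(q/p)\,d\mu$ and $\chi^2(Q,P)=\int(q-p)^2/p\,d\mu$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the relevant $L_2$-space. Constants implicit in $\lesssim$ and $O(\cdot)$ do not depend on $n$ or $k$.

## 2. Main result

Let $\Pi$ be a probability measure on a measurable space $\Lambda$, and let $p_\lambda$ and $q_\lambda$ be probability densities, jointly measurable in $\lambda$ and the observation. Their averages $p$ and $q$ are densities of measures $P$ and $Q$. Put $\ell_\lambda=q_\lambda-p_\lambda$ and, for an arbitrary probability density $p_*$,

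$$
\begin{aligned}
a&=\int \mathrm{KL}(P_\lambda,P)\,d\Pi(\lambda)\ \vee\ \int \mathrm{KL}(Q_\lambda,Q)\,d\Pi(\lambda),\\
\bar a&=\sup_\lambda\ \chi^2(P_\lambda,P_*)\vee\chi^2(Q_\lambda,P_*),\\
b&=\sup_\lambda\chi^2(Q_\lambda,P_\lambda).
\end{aligned}
$$

Then $a\le\bar a$, because a mixture minimizes the average Kullback–Leibler divergence from its components. Let $\sigma>0$ and $d\ge0$ be such that, for every bounded measurable $h$,

$$\int\exp\Big(\frac{2(Q_\lambda-P_\lambda)h-R_\lambda h^2}{\sigma}\Big)\,d\Pi(\lambda)\le e^{d/\sigma}, \tag{2.1}$$

both for $R_\lambda=P_\lambda$ and for $R_\lambda=Q_\lambda$. For every $\sigma$ there is a smallest such $d\in[0,\infty]$, so (2.1) can be read as a definition.

**Theorem 2.1.** *Let $\Pi$ be any prior and let $\sigma,d$ satisfy (2.1).*

*(i) For every $n$,*

$$\rho(\bar P_n,\bar Q_n)\ge 1-\tfrac14n(n-1)\,\sigma a-\tfrac14nd.$$

*For no $n\ge2$ can the factor $\frac14n(n-1)$ be decreased, even if $d=0$.*

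*(ii) If $q_\lambda\le Mp_\lambda$ for all $\lambda$, then, for a constant $C$ that depends on $M$ only,*

$$1+\chi^2(\bar Q_n,\bar P_n)\le\exp\big(Cn^2\sigma(\bar a+b)+Cnd\big).$$

Condition (2.1) is a self-normalized sub-Gaussian inequality, of the kind studied in [7]. It does not require bounds on the densities, but it is easiest to check if $p_\lambda,q_\lambda\ge\underline B>0$. Suppose in that case that, for all bounded $h$,

$$\int e^{\langle h,\,\ell_\lambda-(q-p)\rangle}\,d\Pi(\lambda)\le e^{\gamma\|h\|^2/2}. \tag{2.2}$$

The logarithm of the left side of (2.1) is then at most

$$\frac{2\langle h,q-p\rangle-\underline B\|h\|^2}{\sigma}+\frac{2\gamma\|h\|^2}{\sigma^2}.$$

Hence (2.1) holds with

$$(\sigma,d)=\Big(\frac{4\gamma}{\underline B},\frac{2\|q-p\|^2}{\underline B}\Big),\qquad\text{and with }(\sigma,d)=\Big(\frac{2\gamma}{\underline B},0\Big)\text{ if }q=p. \tag{2.3}$$

Only the difference $\ell_\lambda$ enters (2.2). No regularity of the map $\lambda\mapsto p_\lambda$ is needed.

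In the setting of (1.1), Hoeffding's lemma gives (2.2) with $\gamma=\overline B\,b_0\max_j\omega_j$. With $p_*=p$ we also have $\bar a\le2(\overline B/\underline B)(a_0+b_0)$, $b\le b_0$ and $\|q-p\|^2\le\overline Bd_0$. Thus, if $q_\lambda$ obeys the same bounds as $p_\lambda$, the two parts of the theorem return the inequalities of [16] and [12], without restriction on $n\omega_j$. Those papers put bounds on $p_\lambda$ only. For the affinity, Theorem 2.2 below removes the bounds on both families.

The exponential moment in (2.2) cannot be replaced by a variance. Let $e_1,\ldots,e_k$ be independent random signs under $\mu$, with $k=n^3$. Take $p_\lambda=1$, and $q_\lambda$ uniformly distributed over the $2k$ functions $1\pm e_j/2$. Then $q=p$, $a\le1/4$, and $\langle h,\ell_\lambda\rangle$ has variance at most $\|h\|^2/(4k)$. Nevertheless the test that rejects if $\max_j|\sum_ie_j(X_i)|>n/4$ has error probabilities tending to zero.

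In the examples we use the following special case.

**Corollary 2.1.** *Let $\mu$ be a probability measure and let $\Pi$ be uniform on the unit sphere of $\mathbb R^k$, where $k\ge4$. Suppose that $p_\lambda$ and $q_\lambda$ take values in $[1/2,2]$ and lie within $L_2(\mu)$-distance $r$ of the constant 1. Suppose that $\lambda\mapsto\ell_\lambda\in L_2(\mu)$ is odd and Lipschitz with constant $r'$. Then, for an absolute constant $C$,*

$$\rho(\bar P_n,\bar Q_n)\ge1-\frac{2n^2(rr')^2}{k},\qquad 1+\chi^2(\bar Q_n,\bar P_n)\le e^{Cn^2(rr')^2/k}.$$

*Proof.* A function $F$ on the sphere with mean zero and Lipschitz constant $L$ satisfies $\int e^F\,d\Pi\le e^{L^2/(2(k-2))}$; see [11], Chapter 2. Thus (2.2) holds with $\gamma=2r'^2/k$, and $q=p$. By (2.3) we can take $\sigma=8r'^2/k$ and $d=0$. Finally $a\le\bar a\le r^2$ for $p_*=1$, while $b\le8r^2$ and $M=4$. □

For product priors the same method gives a bound in terms of Hellinger distances, which are always finite. Let $\Pi$ be a product measure on $\Lambda_1\times\cdots\times\Lambda_k$, and let $\mathcal X=\cup_j\mathcal X_j$ be a countable measurable partition. For each $j$ let $J_j\subset\{1,\ldots,k\}$ be such that, on $\mathcal X_j$, the densities $p_\lambda$ and $q_\lambda$ depend only on the coordinates of $\lambda$ in $J_j$. These sets may overlap, and the probabilities of the cells may vary with $\lambda$. Set

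$$a_j=\sup_{\lambda,\lambda'}\ H^2(p_\lambda,p_{\lambda'})\vee H^2(q_\lambda,q_{\lambda'}),\qquad b_j=\int\!\!\int_{\mathcal X_j}(\sqrt{q_\lambda}-\sqrt{p_\lambda})^2\,d\mu\,d\Pi(\lambda),$$

where the supremum is over the pairs $\lambda,\lambda'$ that agree outside $J_j$.

**Theorem 2.2.** *For every $n$,*

$$\rho(\bar P_n,\bar Q_n)\ge1-\tfrac52\,n(n-1)\sum_ja_jb_j-\tfrac54\,nH^2(p,q).$$

In the setting of (1.1) take $J_j=\{j\}$. The inequality $(\sqrt x-\sqrt y)^2\le(x-y)^2/x$ and the triangle inequality give $b_j\le\omega_jb_0$ and $a_j\le8\omega_j(a_0+b_0)$. Jensen's inequality gives $H^2(p,q)\le\int(q-p)^2/p\,d\mu\le d_0$. Consequently (1.1) is true with $C=20$ and with $\sum_j\omega_j^2$ in place of $\max_j\omega_j$. None of the conditions involving $A,\underline B,\overline B$ is needed.

## 3. Estimating the mean response over approximation classes

Let $(\mathcal Z,\nu)$ be a probability space, and let $e_0=1,e_1,e_2,\ldots$ be orthonormal in $L_2(\nu)$, with

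$$\sup_k\int\Big(\frac1k\sum_{j=1}^ke_j^2\Big)^md\nu<\infty,\qquad m\in\mathbb N. \tag{3.1}$$

This holds if $\sum_{j\le k}e_j^2\lesssim k$, as for the Haar basis, or for trigonometric or Walsh functions in any order. It also holds for independent standard normal variables. Let $\mathrm{pr}_k$ be the orthogonal projection on the span of $e_0,\ldots,e_k$.

We observe copies of $X=(YA,A,Z)$, where the binary variables $Y$ and $A$ are independent given $Z$, and wish to estimate $\mathrm EY$. Following [16], in this section $a$ and $b$ denote the functions $a(z)=1/\mathrm P(A=1|Z=z)$ and $b(z)=\mathrm P(Y=1|Z=z)$. As in the model used for the lower bound in [16], the covariate has density $a/2$ relative to $\nu$. Thus $\nu$ is the known law of $Z$ given $A=1$, and $\mathrm EY=\frac12\langle a,b\rangle$.

For $\alpha,\beta>0$ let $\mathcal P_n(\alpha,\beta)$ consist of the distributions with $1\le a\le3$, $\int a\,d\nu=2$, $0\le b\le1$, and

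$$\|a-\mathrm{pr}_ka\|\le k^{-\alpha},\qquad\|b-\mathrm{pr}_kb\|\le k^{-\beta},\qquad1\le k\le n^2.$$

Approximation conditions of this type underlie the analysis of series estimators [13, 15]. For Hölder functions on a cube and a suitable wavelet basis, $\alpha$ and $\beta$ are the smoothness levels divided by the dimension. In that case the lower bounds of the next theorem correspond to those in [16] and [12]. The theorem shows that they hold for every system satisfying (3.1).

**Theorem 3.1.** *Let $s=\alpha+\beta<1/2$.*

*(i) The minimax root mean square error for $\mathrm EY$ over $\mathcal P_n(\alpha,\beta)$ is of exact order $n^{-2s/(1+2s)}$.*

*(ii) Let $\alpha\le\beta<\beta'$. Suppose that an estimator has mean square error $O(n^{-4s/(1+2s)-\delta})$ over $\mathcal P_n(\alpha,\beta')$, for some $\delta>0$. Then, for large $n$, its maximal root mean square error over $\mathcal P_n(\alpha,\beta)$ is at least a multiple of $(\sqrt{\log n}/n)^{2s/(1+2s)}$.*

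*Proof.* The upper bound is attained by a second order estimator as in [15]:

$$T=\frac2{n(n-1)}\sum_{i\ne i'}A_iY_i\sum_{j=0}^ke_j(Z_i)e_j(Z_{i'}).$$

Its mean is $\frac12\langle\mathrm{pr}_ka,\mathrm{pr}_kb\rangle$, so the bias is at most $k^{-s}$. The kernel has second moment $O(k)$. By Bessel's inequality its conditional means given one observation have bounded second moments. Hence $\operatorname{var}T\lesssim1/n+k/n^2$, and we take $k$ of order $n^{2/(1+2s)}$.

For the lower bounds let $n\le k\le n^2$, let $\lambda$ be uniform on the unit sphere of $\mathbb R^k$, and set $\xi_\lambda=\sum_{j=1}^k\lambda_je_j$. Then $\|\xi_\lambda\|=1$. Since $\mathrm E(\lambda^Tx)^{2m}\le(2m-1)!!\,(|x|^2/k)^m$ for $x\in\mathbb R^k$, condition (3.1) gives constants $C_m$, free of $k$, with

$$\mathrm E\int\xi_\lambda^{2m}\,d\nu\le C_m. \tag{3.2}$$

Define $u_\lambda$ by truncating $k^{-\alpha}\xi_\lambda$ at $\pm1/8$ and then subtracting its $\nu$-mean. Define $v_\lambda$ in the same way from $k^{-\beta}\xi_\lambda$. Both functions are bounded by $1/4$ and odd in $\lambda$. Their norms, and their Lipschitz constants as maps into $L_2(\nu)$, are at most $k^{-\alpha}$ and $k^{-\beta}$, respectively.

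Truncation changes a number $x$ by at most $8^{m-1}|x|^m$. By (3.2) with large $m$ and Markov's inequality, outside a set of prior probability $O(1/n)$,

$$\|u_\lambda-k^{-\alpha}\xi_\lambda\|\le n^{-2},\qquad\|v_\lambda-k^{-\beta}\xi_\lambda\|\le n^{-2}. \tag{3.3}$$

Under (3.3) the functions $2+u_\lambda$ and $(1+v_\lambda)/2$ satisfy the conditions on $a$ and $b$. For projections of order below $k$ this follows from the bounds on the norms, and for orders from $k$ to $n^2$ it follows from (3.3). Moreover $\langle u_\lambda,v_\lambda\rangle\ge k^{-s}-2n^{-2}\ge k^{-s}/2$ for $n\ge4$.

Let $\mu$ be the product of $\nu$ and the measure with masses $\frac12,\frac14,\frac14$ at $(YA,A)=(0,0),(0,1),(1,1)$. For $a=2+u$ and $b=(1+v)/2$, with $u$ and $v$ of mean zero, the density of $X$ and the functional are

$$1+(1-A)u(Z)+A(2Y-1)v(Z),\qquad \mathrm EY=\tfrac12+\tfrac14\langle u,v\rangle.$$

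Define $q_\lambda$ by $(u,v)=(u_\lambda,v_\lambda)$. As in [16], define $p_\lambda$ by perturbing only the rougher parameter: use $(u_\lambda,0)$ if $\alpha\le\beta$, and $(0,v_\lambda)$ otherwise. The functional equals $1/2$ at $p_\lambda$, and under (3.3) it is at least $1/2+k^{-s}/8$ at $q_\lambda$. Corollary 2.1 applies with $r=k^{-(\alpha\wedge\beta)}$ and $r'=k^{-(\alpha\vee\beta)}$.

For $k=\lceil(4n^2)^{1/(1+2s)}\rceil$ the affinity is at least $1/2$. The first inequality of Proposition 6.1 proves (i).

For $k=\lceil(n^2/(c\log n))^{1/(1+2s)}\rceil$ we obtain $1+\chi^2(\bar Q_n,\bar P_n)\le n^{Cc}$. If $\alpha\le\beta$, then $b$ is constant under $P_\lambda$, so that $P_\lambda\in\mathcal P_n(\alpha,\beta')$ under (3.3). Choose $c$ with $Cc<\delta\wedge1$. The second inequality of Proposition 6.1, with $\varepsilon=k^{-s}/16$, proves (ii). □

## 4. Estimating an expected conditional covariance in binary regression

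Now let $X=(Y,A,Z)$ be fully observed, with $Y$ and $A$ binary and $Z$ distributed according to $\nu$. The functional is $\mathrm E\operatorname{cov}(Y,A|Z)$, and the system $e_j$ again satisfies (3.1).

Let $\Psi$ be a Lipschitz distribution function with $\Psi(-x)=1-\Psi(x)$ and a positive derivative at zero, such as the logistic or normal one. The model $\mathcal P$ consists of all distributions such that

$$\mathrm P(A=1|Z)=\Psi\Big(\sum_{j\ge1}\theta_je_j(Z)\Big),\qquad \mathrm P(Y=1|Z)=\Psi\Big(\sum_{j\ge1}\eta_je_j(Z)\Big),$$

with $\sum_jj^{2\alpha}\theta_j^2\le1$ and $\sum_jj^{2\beta}\eta_j^2\le1$. Every coefficient may affect the density on the whole sample space, and the densities need not be bounded away from zero.

**Theorem 4.1.** *Let $\alpha,\beta>0$ and $s=\alpha+\beta<1/2$. For large $n$ the minimax root mean square error for $\mathrm E\operatorname{cov}(Y,A|Z)$ over $\mathcal P$ is at least a multiple of $n^{-2s/(1+2s)}$. This order is attained if $\Psi$ is the standard normal distribution function and the $e_j(Z)$, $j\ge1$, are independent standard normal variables.*

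*Proof.* By symmetry assume that $\alpha\le\beta$. The function $\psi=2\Psi-1$ is odd, nondecreasing and Lipschitz, say with constant $L$. Choose $c,\delta>0$ such that $c|x|\le|\psi(x)|\le1/4$ for $|x|\le\delta$. With $k\ge n$ and $\lambda,\xi_\lambda$ as in Section 3, set

$$u_\lambda=\psi(k^{-\alpha}\xi_\lambda),\qquad v_\lambda=\psi(k^{-\beta}\xi_\lambda),\qquad G_\lambda=\{z:k^{-\alpha}|\xi_\lambda(z)|\le\delta\}.$$

By (3.2) with large $m$,

$$\mathrm E\int_{G_\lambda^c}(1+\xi_\lambda^2)\,d\nu=O(n^{-2}). \tag{4.1}$$

Write $A'=2A-1$ and $Y'=2Y-1$. Relative to the product of $\nu$ and the uniform distribution on $\{0,1\}^2$, define

$$p_\lambda=1+A'u_\lambda,\qquad q_\lambda=1+A'u_\lambda+Y'v_\lambda+A'Y'u_\lambda v_\lambda1_{G_\lambda^c}.$$

These are densities in $\mathcal P$, with $\theta=k^{-\alpha}\lambda$ and with $\eta=0$ or $\eta=k^{-\beta}\lambda$. The functional vanishes at $p_\lambda$ and equals $-\frac14\int_{G_\lambda}u_\lambda v_\lambda\,d\nu$ at $q_\lambda$. By (4.1) the latter value is at most $-c^2k^{-s}/8$ outside a set of prior probability $O(n^{-2})$.

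Define $\tilde u_\lambda,\tilde v_\lambda$ by truncating the argument of $\psi$ at $\pm\delta$, and put $\tilde p_\lambda=1+A'\tilde u_\lambda$ and $\tilde q_\lambda=\tilde p_\lambda+Y'\tilde v_\lambda$. These densities agree with $p_\lambda,q_\lambda$ when $Z\in G_\lambda$. By (4.1) the replacement changes the mixtures by $O(1/n)$ in total variation, and hence their affinity by $o(1)$.

Corollary 2.1 applies to the new densities with $r=\sqrt2Lk^{-\alpha}$ and $r'=Lk^{-\beta}$. Therefore

$$\rho(\bar P_n,\bar Q_n)\ge1-4L^4n^2k^{-1-2s}-o(1).$$

Take $k$ equal to a large multiple of $n^{2/(1+2s)}$ and apply Proposition 6.1 to minus the functional. This proves the lower bound.

In the Gaussian case, integration by parts gives $\mathrm EAe_j(Z)=\theta_j/\sqrt{2\pi(1+|\theta|^2)}$, and similarly for $Y$. The formula for a bivariate normal orthant probability then yields

$$\mathrm E\operatorname{cov}(Y,A|Z)=\mathrm EYA-\frac14-\frac1{2\pi}\arcsin\Big(2\pi\sum_{j\ge1}\mathrm EAe_j(Z)\ \mathrm EYe_j(Z)\Big).$$

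The argument of the arcsine lies in $[-1/2,1/2]$, where this function is Lipschitz. Estimate $\mathrm EYA$ by its sample mean, and the series by the $U$-statistic with kernel $A_iY_{i'}\sum_{j=1}^ke_j(Z_i)e_j(Z_{i'})$. Truncate the estimated argument to $[-1/2,1/2]$. As in Section 3, the $U$-statistic has bias $O(k^{-s})$ and variance $O(1/n+k/n^2)$, which gives the rate. □

## 5. Proof of main result

We join the two mixtures by a path and bound the score along it. Three lemmas are needed. The first reduces the Fisher information to a prediction problem, the second bounds the predictions, and the third treats exponential moments of the score.

Set $p_{\lambda,t}=(1-t)p_\lambda+tq_\lambda$ and $p_t=(1-t)p+tq$. Throughout the lemmas $t\in(0,1)$ is fixed. Draw $\lambda$ from $\Pi$ and then an infinite i.i.d. sequence $X_1,X_2,\ldots$ from $p_{\lambda,t}$. Let $\mathcal F_m$ be generated by $X_1,\ldots,X_m$.

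The function $s_\lambda=\ell_\lambda/p_{\lambda,t}$, with $0/0=0$, takes values in $[-1/(1-t),1/t]$ and has mean zero under $P_{\lambda,t}$. Define

$$S_m=\mathrm E\Big(\sum_{i=1}^ms_\lambda(X_i)\,\Big|\,\mathcal F_m\Big),\qquad I_m=\mathrm ES_m^2,\qquad D_m=\mathrm E\big(s_\lambda(X_m)\,|\,\mathcal F_m\big).$$

Then $S_m$ is a martingale with $S_0=0$, it is a symmetric function of $X_1,\ldots,X_m$, and $\mathrm E(D_m|\mathcal F_{m-1})=0$. By Bayes' formula $S_n=\partial_t\log f_t$, where

$$f_t(x_1,\ldots,x_n)=\int\prod_{i=1}^np_{\lambda,t}(x_i)\,d\Pi(\lambda).$$

**Lemma 5.1.** *For every $m\ge1$,*

$$I_m^2\le m^2\,(I_m-I_{m-1})\,\mathrm ED_m^2. \tag{5.1}$$

*If $\mathrm ED_m^2\le c_0+(m-1)c_1$ for all $m$, where $c_0,c_1\ge0$, then $I_n\le2n\big(c_0+(n-1)c_1\big)$ for all $n$.*

*Proof.* By the symmetry of $S_m$,

$$I_m=\mathrm ES_m\sum_{i=1}^ms_\lambda(X_i)=m\,\mathrm ES_mD_m=m\,\mathrm E(S_m-S_{m-1})D_m.$$

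Since $\mathrm E(S_m-S_{m-1})^2=I_m-I_{m-1}$, the Cauchy–Schwarz inequality gives (5.1).

For the second assertion we may assume that $c_0>0$. Put $y_m=c_0+(m-1)c_1$, $V_m=2my_m$ and $\kappa_m=I_m/V_m$. We must show that $\kappa_n\le1$. By (5.1) we have $I_n\le n^2y_n$, which settles $n\le2$.

For $m\ge4$ the number $w_m=V_m/V_{m-1}-1$ satisfies $1/(m-1)\le w_m\le2/(m-2)\le1$. Furthermore $V_m-V_{m-1}=2c_0+4(m-1)c_1\le4y_m$. Hence (5.1) gives

$$I_m-I_{m-1}\ge4y_m\kappa_m^2\ge\kappa_m^2(V_m-V_{m-1}).$$

After division by $V_{m-1}$ this reads

$$\kappa_{m-1}\le\kappa_m+\kappa_m(1-\kappa_m)w_m. \tag{5.2}$$

Suppose that $\kappa_n>1$ for some $n\ge3$. The right side of (5.2) is at most 1 if $\kappa_m\le1$. By induction $\kappa_m>1$ for all $m\ge n$, and then (5.2) shows that this sequence is increasing. Consequently, for $m>n$,

$$\frac1{\kappa_{m-1}}-\frac1{\kappa_m}\ge\frac{(\kappa_m-1)w_m}{\kappa_{m-1}}\ge\frac{1-1/\kappa_n}{m-1}.$$

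The left sides sum to at most 1, whereas the right sides sum to infinity. This is a contradiction. □

Let $\Pi_m$ be the posterior distribution of $\lambda$ given $\mathcal F_m$, and set $K_m=\mathrm{KL}(\Pi_m,\Pi)$. We use the entropy inequality

$$\int g\,dR'\le\mathrm{KL}(R',R)+\log\int e^g\,dR, \tag{5.3}$$

valid for probability measures $R,R'$. Its use to bound conditional means by mutual information is familiar from [17, 18] and, for scores, from [3]. Part (ii) of the next lemma uses the principle that the contraction coefficient of a channel is controlled by its Hellinger diameter [14]; we prove the version needed.

**Lemma 5.2.** *(i) Under (2.1),*

$$\mathrm E(D_m^2|\mathcal F_{m-1})\le d+\sigma K_{m-1},\qquad \mathrm EK_m\le ma,\qquad \mathrm Ee^{K_m/2}\le e^{m\bar a/2}.$$

*(ii) In the setting of Theorem 2.2,*

$$\mathrm ED_m^2\le\int\frac{(q-p)^2}{p_t}\,d\mu+2(m-1)\sum_ja_j\int\!\!\int_{\mathcal X_j}\frac{\ell_\lambda^2}{p_{\lambda,t}}\,d\mu\,d\Pi(\lambda).$$

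*Proof.* (i) By Hölder's inequality (2.1) also holds for $R_\lambda=P_{\lambda,t}$. Given $\mathcal F_{m-1}$, Bayes' formula shows that $D_m=h(X_m)$ for the bounded function

$$h=\frac{\int\ell_\lambda\,d\Pi_{m-1}(\lambda)}{\int p_{\lambda,t}\,d\Pi_{m-1}(\lambda)}.$$

The denominator is the conditional density of $X_m$. Therefore

$$\mathrm E(D_m^2|\mathcal F_{m-1})=\int\big(2(Q_\lambda-P_\lambda)h-P_{\lambda,t}h^2\big)\,d\Pi_{m-1}(\lambda)\le\sigma K_{m-1}+d,$$

by (5.3) and (2.1).

The number $\mathrm EK_m$ is the average Kullback–Leibler divergence of the $P_{\lambda,t}^m$ from their mixture. Replacing the mixture by $P_t^m$ can only increase it. Thus $\mathrm EK_m\le m\int\mathrm{KL}(P_{\lambda,t},P_t)\,d\Pi\le ma$, by joint convexity.

Let $\bar g$ be the marginal density of $(X_1,\ldots,X_m)$ and let $W=\prod_{i\le m}p_{\lambda,t}(X_i)/\bar g(X_1,\ldots,X_m)$. Then $K_m=\mathrm E(\log W|\mathcal F_m)$. By the inequalities of Jensen and Cauchy–Schwarz,

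$$\big(\mathrm Ee^{K_m/2}\big)^2\le\big(\mathrm E\sqrt W\big)^2\le\mathrm E\prod_{i\le m}\frac{p_{\lambda,t}}{p_*}(X_i)\ \cdot\ \mathrm E\frac{\prod_{i\le m}p_*(X_i)}{\bar g(X_1,\ldots,X_m)}\le(1+\bar a)^m.$$

(ii) Condition on $X_m=x\in\mathcal X_j$. The second moment of $D_m$ can only increase if the coordinates of $\lambda$ outside $J_j$ are added to the conditioning in its definition. Fix these coordinates as well. The remaining coordinates have density $p_{\lambda,t}(x)/p_t(x)$ relative to their prior, whatever the values of the fixed ones. Write $\mathrm E_x$ for expectation under this distribution. The variable $s=s_\lambda(x)$ satisfies

$$\mathrm E_xs=\frac{(q-p)(x)}{p_t(x)},\qquad \mathrm E_xs^2=\frac1{p_t(x)}\int\frac{\ell_\lambda^2(x)}{p_{\lambda,t}(x)}\,d\Pi(\lambda). \tag{5.4}$$

Let $g$ be the density of $P_{\lambda,t}^{m-1}$. The conditional mean of $s$ given $X_1,\ldots,X_{m-1}$ has second moment

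$$(\mathrm E_xs)^2+\int\frac{\operatorname{cov}_x(s,g)^2}{\mathrm E_xg}\,d\mu^{m-1}. \tag{5.5}$$

For an independent copy $(s',g')$ of $(s,g)$,

$$\operatorname{cov}_x(s,g)=\tfrac12\mathrm E_x(s-s')(\sqrt g-\sqrt{g'})(\sqrt g+\sqrt{g'}).$$

By the Cauchy–Schwarz inequality its square is at most $\mathrm E_x\big[(s-s')^2(\sqrt g-\sqrt{g'})^2\big]\,\mathrm E_xg$. The squared Hellinger distance is jointly convex and subadditive over products, so that $H^2(g,g')\le(m-1)a_j$. Hence the integral in (5.5) is at most $2(m-1)a_j\mathrm E_xs^2$. Insert (5.4) and integrate with respect to $p_t(x)\,d\mu(x)$. □

**Lemma 5.3.** *Assume (2.1) and $q_\lambda\le Mp_\lambda$. Let $N=2^ln$, where $l=\lceil4(M+1)\rceil$. If $2N\sigma\le1$, then*

$$\log\mathrm Ee^{2S_n}\le N^2\sigma\bar a+Nd.$$

*Proof.* The function $\phi=e^{2S_n}/\mathrm Ee^{2S_n}$ is symmetric in $X_1,\ldots,X_n$, has mean one, and is bounded away from zero and infinity. Put $L=\mathrm E\phi\log\phi$. Then

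$$2\,\mathrm ES_n\phi=L+\log\mathrm Ee^{2S_n}, \tag{5.6}$$

and both terms on the right are nonnegative.

For $m\ge n$ let $U_m$ be the average of $\phi$ over all subsamples of size $n$ from $X_1,\ldots,X_m$. Let $L_m=\mathrm EU_m\log U_m\ge0$, so that $L_n=L$. For $m>n$, the variable $U_m$ is the average of $U_{m-1}$ over the permutations of $X_1,\ldots,X_m$. Hence, with $\Delta_m=\sqrt{U_m}-\sqrt{U_{m-1}}$,

$$L_{m-1}-L_m=\mathrm EU_{m-1}\log\frac{U_{m-1}}{U_m}\ge\mathrm E\Delta_m^2,$$

because the Kullback–Leibler divergence dominates $H^2$. In particular $L_m\le L$ and $\sum_{m>n}\mathrm E\Delta_m^2\le L$.

Only the subsamples that contain $X_m$ contribute to $\mathrm Es_\lambda(X_m)U_m$, and they form a fraction $n/m$ of all subsamples. By symmetry $\mathrm ED_mU_m=m^{-1}\mathrm ES_n\phi$. On the other hand $\mathrm ED_mU_{m-1}=0$.

The assumption $q_\lambda\le Mp_\lambda$ implies that $s_\lambda\le M-1$, whence $D_m\le M-1$. Thus

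$$D_m(U_m-U_{m-1})=2D_m\sqrt{U_{m-1}}\,\Delta_m+D_m\Delta_m^2\le D_m^2U_{m-1}+M\Delta_m^2.$$

By Lemma 5.2(i) and (5.3), for $n<m\le N$,

$$\mathrm ED_m^2U_{m-1}\le d+\sigma\,\mathrm EK_{m-1}U_{m-1}\le d+\sigma(2L+N\bar a).$$

Sum over these $m$ and use that $\sum_{n<m\le N}m^{-1}\ge l/2$, to find

$$\frac l2\,\mathrm ES_n\phi\le Nd+N^2\sigma\bar a+(2N\sigma+M)L.$$

By (5.6) the left side is at least $(M+1)(L+\log\mathrm Ee^{2S_n})$. Since $2N\sigma\le1$, the lemma follows. □

From now on we write $S(t)$ and $I(t)$ for $S_n$ and $I_n$ at the point $t$.

*Proof of Theorem 2.1.* (i) For almost every $x$ the function $t\mapsto f_t(x)$ is a polynomial that is either identically zero or positive on $(0,1)$. Hence $\sqrt{f_1}-\sqrt{f_0}=\frac12\int_0^1S(t)\sqrt{f_t}\,dt$. Minkowski's inequality gives

$$1-\rho(\bar P_n,\bar Q_n)=\tfrac12H^2(f_0,f_1)\le\frac18\Big(\int_0^1\sqrt{I(t)}\,dt\Big)^2. \tag{5.7}$$

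By Lemma 5.2(i) we may apply Lemma 5.1 with $c_0=d$ and $c_1=\sigma a$. Thus $I(t)\le2nd+2n(n-1)\sigma a$, and the inequality follows.

To see that the constant is optimal, let $\mu$ and $\Pi$ be uniform on $\{-1,1\}$, and set

$$p_\lambda(x)=1+\lambda ux,\qquad q_\lambda(x)=1+\lambda(u+u^2)x.$$

Fix $n\ge2$ and let $u\downarrow0$. Then $q=p$ and (2.2) holds with $\gamma=u^4$. By (2.3) we can take $d=0$ and $\sigma=2u^4/(1-u-u^2)$. Since $a=\frac12u^2(1+o(1))$, we have $\sigma a=u^6(1+o(1))$. Both $f_0$ and $f_1$ tend to 1, and $f_1-f_0=2u^3\sum_{i<i'}x_ix_{i'}+O(u^4)$. Therefore

$$1-\rho(\bar P_n,\bar Q_n)=\frac{1+o(1)}8\,\|f_1-f_0\|^2=\big(1+o(1)\big)\frac{n(n-1)}4\,\sigma a.$$

(ii) Let $N$ be as in Lemma 5.3. If $2N\sigma>1$, then joint convexity gives

$$1+\chi^2(\bar Q_n,\bar P_n)\le(1+b)^n\le e^{2nN\sigma b},$$

which is of the required form.

Otherwise Lemma 5.3 gives $\int e^{2S(t)}f_t\,d\mu^n\le e^\Gamma$ for $0<t<1$, where $\Gamma=N^2\sigma\bar a+Nd$. We pass from scores to likelihood ratios by a device used by Cruzeiro [6] for flows on Wiener space.

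Set $G(t)=\int f_1^2/f_t\,d\mu^n$ and $G^*=\sup_{0\le t<1}G(t)$. Since $f_1\le M^nf_t$, the number $G^*$ is finite. Where $f_1>0$ we have $f_1/f_t=\exp\int_t^1S(u)\,du$. By the inequalities of Jensen and Cauchy–Schwarz,

$$
\begin{aligned}
G(t)&\le\frac1{1-t}\int_t^1\!\!\int f_1e^{(1-t)S(u)}\,d\mu^n\,du\\
&\le\sup_{t<u<1}\Big(G(u)\int e^{2(1-t)S(u)}f_u\,d\mu^n\Big)^{1/2}\le\big(G^*e^\Gamma\big)^{1/2}.
\end{aligned}
$$

It follows that $1+\chi^2(\bar Q_n,\bar P_n)=G(0)\le G^*\le e^\Gamma$. In both cases the assertion holds with $C=4^l$. □

*Proof of Theorem 2.2.* Since $\int_0^1(t(1-t))^{-1/2}dt=\pi$, the Cauchy–Schwarz inequality bounds the right side of (5.7) by $\frac\pi8\int_0^1I(t)\sqrt{t(1-t)}\,dt$. Bound $I(t)$ by Lemmas 5.1 and 5.2(ii), and use the elementary integral

$$\int_0^1\frac{(y-x)^2\sqrt{t(1-t)}}{(1-t)x+ty}\,dt=\frac\pi2\big(\sqrt y-\sqrt x\big)^2,\qquad x,y\ge0.$$

The result is

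$$1-\rho(\bar P_n,\bar Q_n)\le\frac{\pi^2}{16}\Big(2nH^2(p,q)+4n(n-1)\sum_ja_jb_j\Big).$$

Finally $\pi^2<10$. □

## 6. Appendix: Risk bounds from two mixtures

The next proposition records Le Cam's testing argument [8] and a simple form of the constrained risk inequality of Brown and Low [5]. It allows the prior to put a small mass outside the model.

**Proposition 6.1.** *Let $\tau$ be a real functional and let $\tau_0\in\mathbb R$. Suppose that, outside a set of prior probability at most $\delta$, we have $P_\lambda\in\mathcal P$, $Q_\lambda\in\mathcal Q$, $\tau(P_\lambda)\le\tau_0$ and $\tau(Q_\lambda)\ge\tau_0+2\varepsilon$. Let $R_{\mathcal P}$ and $R_{\mathcal Q}$ be the maximal mean square errors of an estimator $T$ over the two models. Then*

$$\frac{R_{\mathcal P}+R_{\mathcal Q}}{\varepsilon^2}\ge\tfrac12\rho(\bar P_n,\bar Q_n)^2-2\delta,$$

$$\frac{R_{\mathcal Q}}{\varepsilon^2}\ge1-\delta-\Big(\big(1+\chi^2(\bar Q_n,\bar P_n)\big)\Big(\frac{R_{\mathcal P}}{\varepsilon^2}+\delta\Big)\Big)^{1/2}.$$

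*Proof.* Let $E=\{T\ge\tau_0+\varepsilon\}$. Markov's inequality gives $\bar P_n(E)\le R_{\mathcal P}/\varepsilon^2+\delta$ and $\bar Q_n(E^c)\le R_{\mathcal Q}/\varepsilon^2+\delta$. By the Cauchy–Schwarz inequality,

$$\bar P_n(E)+\bar Q_n(E^c)\ge\int d\bar P_n\wedge d\bar Q_n\ge\tfrac12\rho(\bar P_n,\bar Q_n)^2,$$

and $\bar Q_n(E)^2\le\big(1+\chi^2(\bar Q_n,\bar P_n)\big)\bar P_n(E)$. The two assertions follow. □
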